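# Sketch Reuse Can Defeat the Stopping Test of Adaptive Khatri–Rao Tensor Train Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Daas, Ballard, Grigori, Martinez Aguilar, Saibaba and Verma round a tensor train (TT) to a tolerance $\varepsilon$ with one Gaussian Khatri–Rao sketch, which supplies both the bases and the residual estimates in every mode. They justify the stopping test by a concentration theorem for a fixed matrix. We show that no number of samples depending only on the order, the accuracy and the failure probability makes this test reliable. For any fixed choice of the two block-size fractions and every sufficiently large order $d$, we construct inputs on which the test blocks are arbitrarily large and the requested tolerance is $e^{-d/200}$, yet the relative error is bounded below by a constant with probability tending to one. With the published parameters, the error exceeds $0.94$. Only three modes are truncated. Conversely, when the blocks have at least logarithmic size, each truncation amplifies the error by at most $C^d$ with high probability. The worst ratio of error to tolerance with three truncations is therefore $e^{\Theta(d)}$. With an independent test sketch and sufficiently large blocks, the ratio is at most $1+o(1)$.

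## 1. Introduction

Arithmetic on tensors in the TT format increases their ranks, so TT computations depend on a rounding step that reduces the ranks again [14]. Randomized rounding avoids orthogonalizing the large input cores by sketching them first [2]. It is fast because a single sweep of partial contractions produces sketches of all the unfoldings. As a consequence, these sketches share their randomness.

This paper studies the effect of that sharing when the ranks are chosen adaptively. The algorithm of Al Daas et al. [1, Section 3.3] uses a sketch with Khatri–Rao product (KRP) structure. In each mode it enlarges a basis until the next block of sketch columns indicates a small residual. Its stated output guarantee is $\|\mathcal X-\mathcal Y\|\le\varepsilon\|\mathcal X\|$ with high probability.

In support, [1, Section 3.4] proves that a KRP sketch estimates the Frobenius norm of a fixed matrix once the number of columns exceeds a bound depending on the order, accuracy and failure probability. That theorem is then applied to the residuals. After the first mode, however, a residual may depend on the very columns used to test it. We show that this dependence can make the guarantee false, however large the test blocks are.

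**Contributions.** All results concern Gaussian factors and exact arithmetic.

1. For every sufficiently large $d$, we construct fixed inputs on which the algorithm misses its tolerance by a factor $e^{\Omega(d)}$, with probability tending to one as the block sizes grow (Theorem 3.1). Thus no sharpening of the fixed-matrix theorem can establish the stated guarantee.
2. We prove that, for fixed increment fraction and blocks of size at least $C\ln(2d/\delta)$, each truncation amplifies the error by at most $C^d$ with probability $1-\delta$ (Theorem 4.1). Among runs with three truncations, our example is optimal up to the constant in the exponent.
3. We show that an independent test sketch restores the guarantee, up to a factor arbitrarily close to one, when the blocks are sufficiently large (Theorem 4.3). This identifies reuse as the cause of the failure.

The example is asymptotic, with large order and much larger ranks. It contradicts neither the fixed-matrix theorem nor the experiments of [1].

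**Related Work.** KRP estimators can have variance exponential in the order [13], and KRP sketches can nearly annihilate product vectors [5]. Their embedding properties are analyzed in [3, 5]. These difficulties concern a fixed matrix or subspace and disappear with enough columns. We use the same behavior of product vectors as an ingredient, but the failure we obtain persists as the number of columns tends to infinity.

For prescribed ranks, shared randomness is compatible with exact recovery [6] and with quasi-optimal error bounds [7]. Those results do not address the selection of ranks. Adaptively enlarged KRP sketches are also used in [6, 11], whose algorithms we do not analyze.

Linear sketches are vulnerable to an adversary who chooses inputs after seeing earlier answers [8, 10]. Our input is fixed before the sketch is drawn, and the algorithm's own truncations produce the harmful dependence. Validation by an independent sample is a familiar remedy: see [15] for matrices and [16] for a TT implementation with two independent KRP matrices. Theorem 4.3 is a direct application of that idea. We know of no earlier counterexample or error bound for the reused test.

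## 2. Background

### 2.1. Notation

For $\mathcal X\in\mathbb R^{n_1\times\cdots\times n_d}$, the unfolding $X_{(1:k)}$ has the first $k$ modes as its row index. We call this partition *cut* $k$. A TT representation with ranks $r_k$ exists exactly when $r_k\ge\operatorname{rank}X_{(1:k)}$ for all $k$, since the cores of a minimal representation [14] can be padded with zeros.

We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $\Pi_{\mathcal S}$ for the orthogonal projector onto $\mathcal S$. The letter $\gamma$ denotes a standard normal variable. The vectors $\omega_{k,j}\in\mathbb R^{n_k}$ are independent and standard Gaussian, and the $j$th sketch vector at cut $k$ is
$$\eta_j^{(k)}=\omega_{k+1,j}\otimes\cdots\otimes\omega_{d,j}.$$

### 2.2. Adaptive TT-Rounding

We express the method of [1, Section 3.3] through projectors on full unfoldings. Its implementation performs the same operations in the orthonormal coordinates supplied by the finished cores.

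> **Algorithm 1.** The input is a TT tensor $\mathcal X$ with ranks $r_k$, a tolerance $\varepsilon$, and fractions $f_{\rm init},f_{\rm inc}\in(0,1)$. Set $\tau=\varepsilon\|\mathcal X\|/\sqrt{d-1}$, $\mathcal X^{(0)}=\mathcal X$, $\ell_0=1$ and $P_0=1$. For $k=1,\dots,d-1$:
>
> 1. Set $A_k=X^{(k-1)}_{(1:k)}$, $\bar r_k=\min(\ell_{k-1}n_k,r_k)$, $m=\lceil f_{\rm init}\bar r_k\rceil$ and $b_k=\lceil f_{\rm inc}\bar r_k\rceil$.
> 2. Let $P_k$ project onto $\operatorname{span}\{A_k\eta_j^{(k)}:j\le m\}$.
> 3. Test whether
> $$\frac1{b_k}\sum_{j=m+1}^{m+b_k}\|(I-P_k)A_k\eta_j^{(k)}\|^2\le\tau^2.\tag{2.1}$$
> If not, replace $m$ by $\min(m+b_k,\bar r_k)$ and return to step 2.
> 4. Set $\ell_k=m$ and $X^{(k)}_{(1:k)}=P_kA_k$.
>
> Return $\mathcal Y=\mathcal X^{(d-1)}$, which has a representation with ranks $\ell_k$.

If the columns in step 2 are dependent, QR extends their span to dimension $m$ inside $\operatorname{range}(P_{k-1})\otimes\mathbb R^{n_k}$. Any deterministic extension rule is allowed. The projectors are nested, so
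$$X^{(k)}_{(1:k)}=P_kX_{(1:k)},\qquad \mathrm{err}_k^2:=\|\mathcal X-\mathcal X^{(k)}\|^2=\sum_{i\le k}\|(I-P_i)A_i\|^2.\tag{2.2}$$
We say that cut $k$ *truncates* if $\mathcal X^{(k)}\ne\mathcal X^{(k-1)}$.

### 2.3. Probabilistic Tools

Let $A\ne0$ be fixed, and let $\eta$ be a Kronecker product of at most $d$ independent standard Gaussian vectors. For $0<\sigma<1$,
$$\mathbb E\|A\eta\|^2=\|A\|^2,\qquad \mathbb E\|A\eta\|^4\le3^d\|A\|^4,\qquad \mathbb E\|A\eta\|^{-\sigma}\le(\mathbb E|\gamma|^{-\sigma})^d\|A\|^{-\sigma}.\tag{2.3}$$
Indeed, with one factor, $\|A\eta\|^2/\|A\|^2$ is a convex combination of squared standard normals, and Jensen's inequality applies. The general case follows by integrating out the factors one at a time. The first two relations are well known [13]. With Chebyshev's inequality they give, for independent copies $\eta_j$,
$$\Pr\Big\{\tfrac12\|A\|^2\le\frac1b\sum_{j=1}^b\|A\eta_j\|^2\le2\|A\|^2\Big\}\ge1-\frac{4\cdot3^d}{b}.\tag{2.4}$$

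If $m\ge\operatorname{rank}X_{(1:k)}$, the first $m$ sketch columns of $X_{(1:k)}$ span its range almost surely [6, Theorem 2]. Multiplication by $P_{k-1}\otimes I$ shows that the first $m$ sketch columns of $A_k$ span the range of $A_k$. In this case the left side of (2.1) is zero and the cut does not truncate. The same holds if $m=\ell_{k-1}n_k$, so the algorithm terminates almost surely.

Finally, the singular values of a standard Gaussian $p\times q$ matrix with $p\ge q$ lie in
$$[\sqrt p-\sqrt q-x,\ \sqrt p+\sqrt q+x]\tag{2.5}$$
with probability at least $1-2e^{-x^2/2}$ [9, Theorem II.13].

## 3. Failure of the Stopping Test with Large Blocks

**Theorem 3.1.** *Fix $f_{\rm init},f_{\rm inc}\in(0,1)$. There is $d_0$ such that, for every $d\ge d_0$, there is a deterministic sequence of order-$d$ TT tensors $\mathcal X=\mathcal X_r$ with the following properties.*

1. *The mode sizes and TT ranks are $O(r)$ for fixed $d$, and every block size in Algorithm 1 satisfies $b_k\ge f_{\rm inc}r$.*
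2. *For every $\varepsilon\ge e^{-d/200}$, with probability tending to one as $r\to\infty$, at most three cuts truncate and*
$$\frac{\|\mathcal X-\mathcal Y\|}{\|\mathcal X\|}\ge\sqrt{1-f_{\rm init}}-e^{-d/200}.$$

For the value $f_{\rm init}=0.1$ used in [1], the right side exceeds $0.94$ when $d$ is large.

We first describe the mechanism. The input is a unit tensor $\mathcal T$ plus three tiny perturbations. At a certain cut $k_*$, the sketch columns of $\mathcal T$ have the form $w_jG_j$, where $G_j$ is a Gaussian vector and $w_j$ is a long product of normal variables. Although $\mathbb Ew_j^2=1$, almost all of this mean comes from a small fraction of the columns. Removing the directions $G_j$ of those columns changes $\mathcal T$ very little, but makes its sketch nearly zero.

The perturbations cause the first two truncations to perform this removal. The first basis is tilted away from each $G_j$ by an angle inversely proportional to $|w_j|$. The second basis then omits the directions with the smallest tilt. Both truncations are accurate, and both correctly pass their tests.

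Throughout this section, $\lesssim$ hides constants depending only on $f_{\rm init}$ and $f_{\rm inc}$. The order $d$ is fixed and sufficiently large. The abbreviation w.h.p. means with probability tending to one as $r\to\infty$.

### 3.1. Construction

Set
$$K=\Big\lfloor\frac{d-4}{160}\Big\rfloor,\quad \theta=e^{-K},\quad \nu=\theta^{11},\quad \lambda=\theta^{21},\quad D=14K,\quad D'=d-4-D,\quad k_*=3+D'.$$
Number the standard basis vectors $e_0,e_1,\dots$. For an integer $\rho$, define the unit tensors
$$p=e_0^{\otimes D},\qquad q=\rho^{-1/2}\sum_{i=1}^{\rho}e_i^{\otimes D},$$
and define $p',q'$ in the same way with $D'$ factors. Let $\chi,\chi'$ be the contractions of $q,q'$ with Gaussian product vectors. We fix $\rho=\rho(d)$ so large that
$$\mathbb E|\chi|^{-1/2}\le2,\qquad \mathbb E|\chi'|^{-1/2}\le2.\tag{3.1}$$

To see that this is possible, condition on all but one factor. Then $\chi$ is normal with variance $\bar Y=\rho^{-1}\sum_iY_i$, where the $Y_i$ are independent products of $D-1$ squared normals. We have $\bar Y\to1$ almost surely. The inequality $\bar Y^{-1/4}\le\rho^{-1}\sum_iY_i^{-1/4}$ gives uniform integrability, so $\mathbb E|\chi|^{-1/2}\to\mathbb E|\gamma|^{-1/2}<1.73$. The same argument applies to $\chi'$.

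Write $f=f_{\rm init}$. Choose integers $\alpha,\beta$, depending only on $f$, with
$$f\alpha\ge8,\qquad f(\alpha+1)<\alpha,\qquad f\beta\ge4\alpha+2,\qquad f(\beta+\alpha+2)<\beta.$$
Put $n=\alpha r$ and $N=\beta r$. In mode 1, take orthonormal vectors $u_0,u_1,\dots,u_r,v_1,\dots,v_n$, and set $\mathcal U=\operatorname{span}(u_1,\dots,u_r)$ and $\mathcal V=\operatorname{span}(v_1,\dots,v_n)$. Define four mutually orthogonal unit tensors:
$$\begin{aligned}
\mathcal T&=r^{-1/2}\sum_{i=1}^r u_i\otimes e_0\otimes e_0\otimes p'\otimes p\otimes e_i,\\
\mathcal T_1&=r^{-1/2}\sum_{i=1}^r u_i\otimes e_{N+1}\otimes e_0\otimes q'\otimes p\otimes e_i,\\
\mathcal T_2&=n^{-1/2}\sum_{i=1}^n v_i\otimes e_0\otimes e_i\otimes q'\otimes q\otimes e_0,\\
\mathcal T_3&=N^{-1/2}\sum_{i=1}^N u_0\otimes e_i\otimes e_{n+i}\otimes q'\otimes q\otimes e_0.
\end{aligned}$$
Cut $k_*$ lies just after the primed factor. The input is
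$$\mathcal X=\mathcal T+\theta\mathcal T_1+\nu\mathcal T_2+\lambda\mathcal T_3,\qquad \|\mathcal X-\mathcal T\|\le3\theta,\qquad 1\le\|\mathcal X\|\le1+3\theta.\tag{3.2}$$

This is a sum of $R=r+\rho r+\rho^2(n+N)$ rank-one tensors. Give every mode the size $\lceil R/f\rceil$, and represent $\mathcal X$ with ranks
$$r_1=r+n+1,\qquad r_2=2r+n+N,\qquad r_{k_*}=r+1,\qquad r_k=\lceil R/f\rceil\ \text{ otherwise}.$$
These ranks are admissible, as one sees by counting the left factors at cuts 1 and 2 and the right factors at cut $k_*$.

We always have $\bar r_k=r_k\ge r$, which proves part 1 of the theorem. At every cut other than $1,2,k_*$, the initial basis has at least $R$ columns. By Section 2.3, these cuts almost surely do not truncate. The initial basis sizes at cuts 1 and 2 are $L=\lceil fr_1\rceil$ and $M=\lceil fr_2\rceil$. They satisfy
$$8r\le L\le M\lesssim r,\qquad M\ge4n+2r,\qquad \lim_{r\to\infty}L/n<1,\qquad \lim_{r\to\infty}M/N<1.\tag{3.3}$$

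### 3.2. The Sketches at the First Two Cuts

Let $w_j,\chi_j,w_j',\chi_j'$ be the contractions of $p,q,p',q'$ with the corresponding factors of sketch column $j$. Put $a_j=\omega_{3,j}(0)$, $a_j'=\omega_{d,j}(0)$, $\kappa_j=\omega_{2,j}(N+1)/\omega_{2,j}(0)$, and
$$G_j=\frac1{\sqrt r}\sum_{i=1}^r\omega_{d,j}(i)u_i,\qquad B_j=\frac1{\sqrt n}\sum_{i=1}^n\omega_{3,j}(i)v_i,\qquad H_j=\frac1{\sqrt N}\sum_{i=1}^N\omega_{3,j}(n+i)e_i.$$
These objects use disjoint Gaussian coordinates and are therefore independent. Define
$$y_j=\frac{a_jw_j}{a_j'\chi_j},\qquad t_j=\frac{y_jw_j'}{\chi_j'},\qquad s_j=t_j+\theta\kappa_jy_j,\qquad \mu_j=\frac{\langle H_j,\omega_{2,j}\rangle}{\omega_{2,j}(0)}.$$

Rescaling a sketch column does not change any span. Dividing $X_{(1:2)}\eta_j^{(2)}$ by $a_j'\chi_j\chi_j'$ gives
$$Z_j^0=(t_jG_j+\nu B_j)\otimes e_0+\theta y_jG_j\otimes e_{N+1}+\lambda u_0\otimes H_j.\tag{3.4}$$
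Contracting this with $\omega_{2,j}/\omega_{2,j}(0)$ gives the rescaled column at cut 1:
$$S_j=s_jG_j+\nu B_j+\lambda\mu_ju_0.\tag{3.5}$$

Let $S=[S_1,\dots,S_L]$, and let $P_1$ project onto its range $\mathcal S$. Let $Z=(P_1\otimes I)[Z_1^0,\dots,Z_M^0]$, and let $P_2$ project onto its range $\mathcal Z$. We will show that these are w.h.p. the projectors accepted by the algorithm.

Let $G,B,H$ be the matrices with columns $G_j,B_j,H_j$ for $j\le M$. We extend vectors in $\mathbb R^L$ by zeros when necessary. By (2.5) and (3.3), w.h.p.
$$\|G\|_2,\|B\|_2,\|H\|_2\lesssim1,\qquad \|Bx\|\gtrsim\|x\|\ \ (x\in\mathbb R^L),\qquad \|Hx\|\gtrsim\|x\|\ \ (x\in\mathbb R^M).\tag{3.6}$$

The triples $(w_j,s_j,t_j)$ are independent, and their common law does not depend on $r$. The law of large numbers therefore transfers the following estimates to counts and averages over the columns.

**Lemma 3.2.** *For sufficiently large $K$,*

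- *(a) $\Pr\{|s_j|\ge\theta^{10}\}\ge3/4$;*
- *(b) $\Pr\{|s_j|>\theta^2\}\lesssim\theta^2$;*
- *(c) $\Pr\{|t_j|>\theta^{22}\}\lesssim\theta^{20}$;*
- *(d) $\mathbb E[w_j^2\min(1,\theta^2/s_j^2)]\lesssim\theta^2$, while $\mathbb Ew_j^2=1$ and $\mathbb Ew_j^4\le\theta^{-16}$.*

*Proof.* We omit the index $j$. The formula $\mathbb E|\gamma|^x=2^{x/2}\Gamma((x+1)/2)/\sqrt\pi$ gives
$$\mathbb E|\gamma|^{1/2}<e^{-0.195},\qquad \mathbb E|\gamma|^{3/2}<e^{-0.15},\qquad \mathbb E\gamma^4<e^{1.1},\qquad \mathbb E\ln|\gamma|>-0.64.$$
Write $s=\theta w\xi$, where
$$\xi=\frac{a}{a'\chi}\Big(\kappa+\frac{w'}{\theta\chi'}\Big)$$
is independent of $w$. The variable $\kappa$ is standard Cauchy, so $\mathbb E|\kappa|^{1/2}$ and $\sup_x\mathbb E|\kappa+x|^{-1/2}$ are finite. Also $\mathbb E|w'|^{1/2}\le\theta$ and $\mathbb E|\chi|^{1/2}\le1$. Independence and (3.1) now give $\mathbb E|\xi|^{\pm1/2}\lesssim1$.

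For (a), $\ln|w|$ is a sum of $14K$ independent copies of $\ln|\gamma|$. Hence $|w|\ge\theta^{8.96}$ with probability tending to one as $K\to\infty$. Moreover, $\Pr\{|\xi|<\theta^{0.04}\}\lesssim\theta^{0.02}$.

For (b), Markov's inequality gives $\Pr\{|w\xi|>\theta\}\lesssim\theta^{-1/2}\theta^{2.73}\le\theta^2$.

For (c), $ww'$ has at least $160K$ normal factors. Thus $\mathbb E|t|^{1/2}\lesssim\theta^{31.2}$, and the probability is $\lesssim\theta^{31.2-11}$.

For (d),
$$\mathbb E\min(w^2,\xi^{-2})\le\mathbb E|w|^{3/2}\,\mathbb E|\xi|^{-1/2}\lesssim\theta^{2.1},$$
and $\mathbb Ew^4=3^{14K}\le\theta^{-16}$. ∎

### 3.3. Accuracy of the First Two Truncations

**Lemma 3.3.** *W.h.p. the following hold.*

- *(a) $\|(I-P_1)u\|\lesssim\theta\|u\|$ for every $u\in\mathcal U$.*
- *(b) $\|P_1u_0\|\ge1/2$.*
- *(c) There is a subspace $\mathcal S_1\subseteq\mathcal S$ of codimension $\lesssim\theta^2r$ such that every $z\in\mathcal S_1$ equals $P_1v$ for some $v\in\mathcal V$ with $\|v\|\lesssim(\theta^2/\nu)\|z\|$.*

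*Proof.* (a) Let $J=\{j\le L:|s_j|\ge\theta^{10}\}$. By Lemma 3.2(a), $|J|\ge4r+1$ w.h.p. The subspace
$$\Big\{x\in\mathbb R^J:\sum_{j\in J}x_j\mu_j/s_j=0\Big\}$$
then has dimension at least $4r$, and it is independent of $G$. By (2.5), w.h.p. every $u\in\mathcal U$ equals $Gx$ for some $x$ in this subspace with $\|x\|\le2\|u\|$. By (3.5),
$$\sum_{j\in J}\frac{x_j}{s_j}S_j=u+\nu\sum_{j\in J}\frac{x_j}{s_j}B_j.$$
The left side belongs to $\mathcal S$, and the last term has norm $\lesssim\nu\theta^{-10}\|u\|=\theta\|u\|$.

(b) For $j\le L$, set $x_j=\mu_j$ if $|s_j|\le1$ and $x_j=0$ otherwise. By (3.6),
$$\big\|Sx-\lambda\|x\|^2u_0\big\|\lesssim\|x\|,\qquad\text{so}\qquad \operatorname{dist}(u_0,\mathcal S)\lesssim\frac1{\lambda\|x\|}.$$
Each $\mu_j/\|H_j\|$ is standard Cauchy. Independently for each $j$, the event $\{|\mu_j|\ge\|H_j\|,\ |s_j|\le1\}$ therefore has probability at least $1/4$, by Lemma 3.2(b). Since $\|H_j\|\gtrsim1$, we obtain $\|x\|^2\gtrsim r$ w.h.p. The distance tends to zero because $\lambda$ is fixed.

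(c) Let $\mathcal S_0$ consist of the vectors $Sx$ such that $\sum_j\mu_jx_j=0$ and $x_j=0$ whenever $|s_j|>\theta^2$. By Lemma 3.2(b), its codimension in $\mathcal S$ is $\lesssim\theta^2r$ w.h.p. For these $x$,
$$\|Sx\|\lesssim\theta^2\|x\|,\qquad \|\Pi_{\mathcal V}Sx\|=\nu\|Bx\|\gtrsim\nu\|x\|.$$
By the min–max principle, the map $\Pi_{\mathcal V}:\mathcal S\to\mathcal V$ has at least $\dim\mathcal S_0$ singular values that are $\gtrsim\nu/\theta^2$. Let $\mathcal S_1$ be the span of the corresponding right singular vectors. The adjoint map is $P_1:\mathcal V\to\mathcal S$, and its singular value decomposition gives the required preimages. ∎

**Lemma 3.4.** *W.h.p. $\|(I-P_2)X_{(1:2)}\|\lesssim\theta$.*

*Proof.* The subspace
$$\mathcal E=\Big\{x\in\mathbb R^M:\sum_jx_jt_jG_j=\sum_jx_jy_jG_j=0\Big\}$$
has dimension at least $M-2r\ge4n$ and is independent of $B$. By (2.5), w.h.p. every $v\in\mathcal V$ equals $Bx$ for some $x\in\mathcal E$ with $\|x\|\le2\|v\|$. For this $x$, (3.4) gives
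$$\nu^{-1}Zx=P_1v\otimes e_0+(\lambda/\nu)\,P_1u_0\otimes Hx.$$
Consequently $\operatorname{dist}(P_1v\otimes e_0,\mathcal Z)\lesssim(\lambda/\nu)\|v\|$. By Lemma 3.3(c),
$$\|(I-P_2)(z\otimes e_0)\|\lesssim\frac{\lambda\theta^2}{\nu^2}\|z\|=\theta\|z\|\qquad(z\in\mathcal S_1).\tag{3.7}$$

Now decompose
$$u_i=(I-P_1)u_i+\Pi_{\mathcal S_1}u_i+(P_1-\Pi_{\mathcal S_1})u_i.$$
Apply Lemma 3.3(a) to the first term and (3.7) to the second. The squared norms of the third terms sum to at most $\operatorname{rank}(P_1-\Pi_{\mathcal S_1})\lesssim\theta^2r$. Hence
$$\|(I-P_2)T_{(1:2)}\|^2=\frac1r\sum_{i=1}^r\|(I-P_2)(u_i\otimes e_0)\|^2\lesssim\theta^2.$$
The claim follows from (3.2). ∎

### 3.4. Collapse of the Reused Sketch

The projector $P_2$ preserves almost all of $\mathcal T$. The next lemma shows that it removes almost all of the sketch of $\mathcal T$. Without $P_2$, the average below would tend to one.

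**Lemma 3.5.** *W.h.p.*
$$\frac1L\sum_{j=1}^Lw_j^2\,\|P_2(G_j\otimes e_0)\|^2\lesssim\theta^2.$$

*Proof.* We bound the overlap with most of $\mathcal Z$ column by column, and control the remaining subspace through its dimension.

*Step 1: A large subspace of $\mathcal Z$.* The part of $Zx$ with second index in $\{1,\dots,N\}$ is $\lambda P_1u_0\otimes Hx$. Lemma 3.3(b) and (3.6) imply
$$\|Zx\|\gtrsim\lambda\|x\|\qquad(x\in\mathbb R^M).\tag{3.8}$$
Let $\mathcal Z_0$ consist of the vectors $Zx$ that are orthogonal to $u_0\otimes e_0$ and have $x_i=0$ whenever $|t_i|>\theta^{22}$. By Lemma 3.2(c), its codimension in $\mathcal Z$ is $\lesssim\theta^{20}r$ w.h.p.

Take a unit vector $z=Zx\in\mathcal Z_0$, so that $\|x\|\lesssim1/\lambda$. For $j\le L$ we have $P_1S_j=S_j$. This identity is where the reuse of column $j$ enters. It gives
$$\begin{aligned}
\langle z,S_j\otimes e_0\rangle&=\Big\langle\sum_ix_it_iG_i+\nu Bx,\ S_j\Big\rangle\\
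&=s_j\Big\langle\sum_ix_it_iG_i,\ G_j\Big\rangle+\nu^2\langle Bx,B_j\rangle.
\end{aligned}$$
On the other hand, (3.5) and $z\perp u_0\otimes e_0$ give
$$\langle z,S_j\otimes e_0\rangle=s_j\langle z,G_j\otimes e_0\rangle+\nu\langle z,B_j\otimes e_0\rangle.$$
Comparing the two expressions and using (3.6), we find
$$|\langle z,G_j\otimes e_0\rangle|\lesssim\frac{\theta^{22}}\lambda+\frac{\nu^2/\lambda+\nu}{|s_j|}\lesssim\theta+\frac\theta{|s_j|}.$$
Take the supremum over $z$, and recall that $\|G_j\|\lesssim1$. Lemma 3.2(d) yields, w.h.p.,
$$\frac1L\sum_{j\le L}w_j^2\|\Pi_{\mathcal Z_0}(G_j\otimes e_0)\|^2\lesssim\frac1L\sum_{j\le L}w_j^2\Big(\theta^2+\min\Big(1,\frac{\theta^2}{s_j^2}\Big)\Big)\lesssim\theta^2.$$

*Step 2: The remaining directions.* Put $\Pi'=P_2-\Pi_{\mathcal Z_0}$. Then
$$\sum_{j\le L}\|\Pi'(G_j\otimes e_0)\|^4\le\|G\|_2^4\operatorname{rank}\Pi'\lesssim\theta^{20}L.$$
Also $\sum_{j\le L}w_j^4\le2\theta^{-16}L$ w.h.p. The Cauchy–Schwarz inequality gives
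$$\frac1L\sum_{j\le L}w_j^2\|\Pi'(G_j\otimes e_0)\|^2\lesssim(\theta^{-16}\theta^{20})^{1/2}=\theta^2.$$
Adding the two contributions proves the lemma. ∎

### 3.5. Proof of Theorem 3.1

Since $\theta\le e^2e^{-d/160}$ and $\tau\ge e^{-d/200}/\sqrt d$, we can choose $d_0$ so that $\tau/\theta$ exceeds any constant depending on $f_{\rm init}$ and $f_{\rm inc}$. A test therefore passes whenever its left side is $\lesssim\theta^2$.

*Step 1: Cuts 1 and 2 accept their initial bases.* By (3.6) and (3.8), $S$ and $Z$ have full column rank w.h.p., so QR adds no further directions. By Lemma 3.4 and (2.2), both residuals have norm $\lesssim\theta$. The first residual depends only on columns $j\le L$, and the second only on columns $j\le M$. Each is thus independent of its own test block. Applying (2.4) conditionally shows that both tests pass w.h.p.

*Step 2: Cut $k_*$ accepts its initial basis.* The intervening cuts do not truncate, so
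$$A_{k_*}\eta_j^{(k_*)}=w_j\,P_2(G_j\otimes e_0)\otimes e_0\otimes p'+(P_2\otimes I)(X-T)_{(1:k_*)}\eta_j^{(k_*)}.$$
Lemma 3.5 controls the first term. For the second, discard the projector and apply (2.4) to the fixed matrix $(X-T)_{(1:k_*)}$. We obtain, w.h.p.,
$$\frac1L\sum_{j\le L}\|A_{k_*}\eta_j^{(k_*)}\|^2\lesssim\theta^2.\tag{3.9}$$
The first test at this cut uses indices $j\le m+b_{k_*}\le2r+2\le L$, and $L/b_{k_*}\lesssim1$. It passes by (3.9). Hence $\ell_{k_*}=\lceil f(r+1)\rceil$.

*Step 3: The output is inaccurate.* The matrix $T_{(1:k_*)}$ has $r$ nonzero singular values, all equal to $r^{-1/2}$, whereas $Y_{(1:k_*)}$ has rank at most $\ell_{k_*}$. The Eckart–Young theorem and (3.2) imply
$$\frac{\|\mathcal X-\mathcal Y\|}{\|\mathcal X\|}\ge\frac{\sqrt{1-\ell_{k_*}/r}-3\theta}{1+3\theta}\ge\sqrt{1-f}-7\theta$$
for large $r$. Finally, $7\theta\le e^{-d/200}$ for large $d$. ∎

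**Remark 3.6** (Variants). The theorem also covers two variants described in [1, Section 3.3]. If $\|\mathcal X\|$ is estimated from the initial sketch, then (2.4) shows that $\tau$ changes w.h.p. by at most a factor $\sqrt2$, and the same tests pass. A final deterministic compression cannot increase the rank at cut $k_*$, so Step 3 applies to its output as well.

## 4. Upper Bounds

In this section, $\|\mathcal X\|$ is supplied exactly.

### 4.1. Error Amplification with a Reused Sketch

**Theorem 4.1.** *For every $f_{\rm inc}\in(0,1)$ there is a constant $C$ with the following property. For any input to Algorithm 1 and any $\delta\in(0,1)$, with probability at least $1-\delta$, every cut with $b_k\ge C\ln(2d/\delta)$ satisfies*
$$\mathrm{err}_k\le C^d(\mathrm{err}_{k-1}+\tau).$$
*On this event, if at most $h$ cuts truncate and all of them meet the block-size condition, then*
$$\|\mathcal X-\mathcal Y\|\le(2C^d)^h\,\varepsilon\|\mathcal X\|.$$

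For $h=3$, Theorems 3.1 and 4.1 match up to the constant in the exponent. Theorem 4.1 also shows that, with fixed fractions and large blocks, an unbounded ratio of error to tolerance requires growing order.

The proof needs estimates that hold simultaneously for all projectors the algorithm might produce. We begin with a fixed subspace, for which standard empirical-process and net arguments suffice.

**Lemma 4.2.** *For every $\Lambda\ge1$ there are $c,C_1,C_2>0$ such that the following holds. Let $b\ge8$ and $1\le m\le\bar m\le\Lambda b$ be integers. Let $\eta_1,\dots,\eta_{m+b}$ be independent Gaussian product vectors with at most $d$ factors, and let $\mathcal W$ be a fixed subspace.*

- *(i) If $\dim\mathcal W\le\bar m+1$, then with probability at least $1-e^{-cb}$, every $v\in\mathcal W$ has $|v^T\eta_j|>C_1\|v\|$ for at most $b/8$ indices.*
- *(ii) If $\dim\mathcal W\le m+1$, then with probability at least $1-2e^{-cb}$, every $v\in\mathcal W$ has $|v^T\eta_j|\ge C_2^{-d}\|v\|$ for at least $3b/8$ indices.*

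*Proof.* (i) Put $C_1=48(\Lambda+1)$ and
$$\Phi=\sup_{v\in\mathcal W,\ \|v\|\le1}\ \sum_{j\le m+b}\min(1,|v^T\eta_j|/C_1).$$
Let $\epsilon_j$ be independent random signs. Symmetrization and the contraction principle [4], followed by (2.3), give
$$\mathbb E\Phi\le\frac{m+b}{C_1}+\frac2{C_1}\mathbb E\Big\|\sum_j\epsilon_j\Pi_{\mathcal W}\eta_j\Big\|\le\frac{m+b+2\sqrt{(m+b)(\bar m+1)}}{C_1}\le\frac b{16}.$$
Changing one $\eta_j$ changes $\Phi$ by at most one. The bounded differences inequality [4] yields $\Pr\{\Phi>b/8\}\le e^{-cb}$ with $c=1/(128(\Lambda+1))$.

(ii) Put $\sigma=(\Lambda+1/4)/(\Lambda+1/2)$, $c_\sigma=\mathbb E|\gamma|^{-\sigma}\ge1$, and
$$t=(12eC_1c_\sigma^d)^{-8(\Lambda+1)}.$$
The unit sphere of $\mathcal W$ has a $(t/C_1)$-net with at most $(3C_1/t)^{m+1}$ points. For each net point $v_0$, (2.3) gives $\Pr\{|v_0^T\eta_j|<2t\}\le c_\sigma^d(2t)^\sigma$.

Our choice of $\sigma$ ensures that $\sigma(m+b/2)\ge m+b/4\ge m+1+b/8$. The probability that some net point has at least $m+b/2$ indices with $|v_0^T\eta_j|<2t$ is therefore at most
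$$(3C_1/t)^{m+1}\,2^{m+b}\big(c_\sigma^d(2t)^\sigma\big)^{m+b/2}\le(12C_1c_\sigma^d)^{(\Lambda+1)b}\,t^{b/8}\le e^{-b}.$$
Otherwise, every net point has at least $b/2$ indices with $|v_0^T\eta_j|\ge2t$. For a unit vector $v$ with nearest net point $v_0$, apply (i) to $v-v_0$. At least $3b/8$ of those indices satisfy $|v^T\eta_j|\ge t$. Finally, $t\ge C_2^{-d}$ for a constant $C_2$ depending only on $\Lambda$. ∎

*Proof of Theorem 4.1.* Put $\Lambda=1/f_{\rm inc}$. Fix a cut $k$ and integers $b\ge8$ and $m\le\bar m=\lfloor\Lambda b\rfloor$. Write $A=X_{(1:k)}$ and $\eta_j=\eta_j^{(k)}$.

*Step 1: From a fixed subspace to all projectors.* Let $\Psi$ and $\Psi'$ be auxiliary standard Gaussian matrices with $\bar m+1$ and $m+1$ rows, independent of the sketch. Apply Lemma 4.2(i) to the row space of $\Psi A$, and (ii) to the row space of $\Psi'A$. By Fubini's theorem and Markov's inequality, outside a set of sketches of probability at most $300e^{-cb}$, each conclusion has conditional probability at least $0.99$. Fix a sketch outside this set.

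Let $Q$ be any orthogonal projector of rank at most $m$. Since $\Psi'Q$ has $m+1$ rows, there is a unit vector $x$, depending only on $\Psi'Q$, with $x^T\Psi'Q=0$. The matrices $\Psi'Q$ and $\Psi'(I-Q)$ are independent. Consequently
$$x^T\Psi'A=x^T\Psi'(I-Q)A$$
has the same law as $\psi^T(I-Q)A$, where $\psi$ is a standard Gaussian vector. The left side belongs to the row space of $\Psi'A$. Thus $A^T(I-Q)\psi$ has the property in (ii) with probability at least $0.99$.

The same argument with $\Psi$ gives the property in (i), with probability at least $0.99$, for each projector of rank at most $\bar m$. Since the sketch has already been fixed, these projectors may depend on it.

*Step 2: An accepted test.* Suppose that cut $k$ accepts with $\ell_k=m$ and $b_k=b$. Let $Q'$ project onto the range of $A_k=(P_{k-1}\otimes I)A$. Its rank is at most $\bar r_k\le\bar m$, and $Q'A=A_k$. Define
$$F=(I-P_k)A,\qquad E=(I-Q')A,\qquad \Delta=F-E=(I-P_k)A_k.$$
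Then $\|F\|=\mathrm{err}_k$ and $\|E\|=\mathrm{err}_{k-1}$. Since $\Delta\eta_j=0$ for $j\le m$, acceptance gives $\sum_{j\le m+b}\|\Delta\eta_j\|^2\le b\tau^2$.

By Step 1 and Markov's inequality, each of the following events has probability at least $0.99$ over $\psi$:

- $F^T\psi$ has the property in (ii);
- $E^T\psi$ has the property in (i);
- $\|E^T\psi\|\le10\|E\|$;
- $\sum_{j\le m+b}(\psi^T\Delta\eta_j)^2\le100b\tau^2$.

Since $\mathbb E\|F^T\psi\|^4\le3\|F\|^4$, the Paley–Zygmund inequality gives $\|F^T\psi\|^2\ge\|F\|^2/2$ with probability at least $1/12$. Some $\psi$ therefore satisfies all five conditions.

For this $\psi$, at most $b/9$ indices have $|\psi^T\Delta\eta_j|>30\tau$. As $3b/8>b/8+b/9$, there is an index $j$ with
$$\frac{\|F\|}{\sqrt2\,C_2^d}\le|\psi^TF\eta_j|\le|\psi^TE\eta_j|+|\psi^T\Delta\eta_j|\le10C_1\|E\|+30\tau.$$
This is the asserted one-step bound.

*Step 3: All cuts and block sizes.* Summing the exceptional probabilities over $k$, $m$ and $b\ge b_0$ gives at most $300d\Lambda\sum_{b\ge b_0}be^{-cb}$. This is at most $\delta$ for $b_0=C\ln(2d/\delta)$ and sufficiently large $C$. Each truncating cut multiplies $\mathrm{err}_{k-1}+\tau$ by at most $2C^d$, and the other cuts leave it unchanged. This proves the last assertion. ∎

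### 4.2. An Independent Test Sketch

Modify Algorithm 1 by using $\tilde\eta_1^{(k)},\dots,\tilde\eta_{b_k}^{(k)}$ in (2.1), where these vectors come from an independent copy of the Gaussian factors. The bases are still built from the original sketch. The new factors may be shared by all cuts and all tests, so one additional set of partial contractions with $\max_kb_k$ columns suffices.

**Theorem 4.3.** *Let $\zeta,\delta\in(0,1)$ and $J=\lceil1/f_{\rm inc}\rceil+1$. With probability at least $1-\delta$, the modified algorithm has the following property: if all its block sizes satisfy*
$$b_k\ge2\cdot3^d\zeta^{-2}\ln(dJ^d/\delta),$$
*then $\|\mathcal X-\mathcal Y\|\le(1-\zeta)^{-1/2}\varepsilon\|\mathcal X\|$.*

*Proof.* Condition on the original sketch. The residual and block size at any test are determined by the numbers of increments made at the cuts so far. Each such number has at most $J$ values, so there are at most $dJ^d$ possible tests.

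For independent nonnegative variables $W_j$, Maurer's inequality [12] states that
$$\Pr\Big\{\sum_j(\mathbb EW_j-W_j)\ge x\Big\}\le\exp\Big(-\frac{x^2}{2\sum_j\mathbb EW_j^2}\Big).$$
By (2.3), a fixed test with $b$ columns returns less than $1-\zeta$ times its squared residual norm with probability at most $\exp(-b\zeta^2/(2\cdot3^d))$. Take a union bound over the possible tests that meet the block-size condition. Every such test that passes then has squared residual norm at most $\tau^2/(1-\zeta)$, and (2.2) completes the proof. ∎

In particular, on the inputs of Theorem 3.1, the modified algorithm has relative error at most $(1+o(1))\varepsilon$ w.h.p.

## 5. Conclusion

In adaptive KRP rounding, accurate early truncations can erase the part of the sketch on which a later stopping decision depends. For large order, this can produce constant relative error at an exponentially small tolerance, even with arbitrarily large test blocks. An independent test sketch removes this effect.

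With three truncations and large blocks, the worst ratio of error to tolerance is $e^{\Theta(d)}$. We have not optimized the constant $1/200$. For an unrestricted number of truncations, our bounds leave a gap between $e^{\Omega(d)}$ and $e^{O(d^2)}$. The smallest order at which reuse causes a failure with large blocks also remains open.

## References

1. H. Al Daas, G. Ballard, L. Grigori, M. Martinez Aguilar, A. K. Saibaba and B. D. Verma, *Adaptive randomized tensor train rounding using Khatri-Rao products*, arXiv:2511.03598.
2. H. Al Daas, G. Ballard, P. Cazeaux, E. Hallman, A. Międlar, M. Pasha, T. W. Reid and A. K. Saibaba, *Randomized algorithms for rounding in the tensor-train format*, SIAM J. Sci. Comput. 45 (2023).
3. L. Beretta and C. Musco, *A tight analysis of Khatri-Rao oblivious subspace embeddings*, arXiv:2608.28094.
4. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
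5. C. Camaño, E. N. Epperly, R. A. Meyer and J. A. Tropp, *Faster linear algebra algorithms with structured random matrices*, arXiv:2508.21189.
6. C. Camaño, E. N. Epperly and J. A. Tropp, *Successive randomized compression: A randomized algorithm for the compressed MPO-MPS product*, arXiv:2504.06475.
7. P. Cazeaux, M.-S. Dupuy and R. Figueroa Justiniano, *Linear-scaling tensor train sketching*, arXiv:2603.11009.
8. E. Cohen and U. Stemmer, *No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches*, arXiv:2610.25008.
9. K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001.
10. M. Hardt and D. P. Woodruff, *How robust are linear sketches to adaptive inputs?*, arXiv:1211.1056.
11. M. Martínez Aguilar, H. Al Daas and L. Grigori, *Randomized incremental tensor train decomposition with applications to dynamic mode decomposition*, arXiv:2612.06048.
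12. A. Maurer, *A bound on the deviation probability for sums of non-negative random variables*, J. Inequal. Pure Appl. Math. 4 (2003).
13. R. A. Meyer and H. Avron, *Hutchinson's estimator is bad at Kronecker-trace-estimation*, arXiv:2309.04952.
14. I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput. 33 (2011).
15. *Fast on-the-fly error estimation for low-rank approximation*, arXiv:2612.47622.
16. *Sketched tensor-train DGMRES for singular linear systems*, arXiv:2612.34703.
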